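# DNNR's Pointwise Error Bound: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

K-nearest neighbors (KNN) regression averages the labels near a query. Differential Nearest Neighbors Regression (DNNR) averages first-order extrapolations instead. Nader, Sixt and Landgraf (2022) state that DNNR has pointwise error at most $\varepsilon$ on neighborhoods of radius proportional to $\sqrt\varepsilon$. We show that this theorem cannot be proved as printed: with noisy labels, its explicit radius fails for every estimator, and for DNNR there may be no valid radius at all. We then state the premises that the published proof uses tacitly. Under them, we prove both conclusions with the original constants in about a page, citing only Hoeffding's inequality. The same approximation step gives an error bound for the unmodified algorithm.

## 1. Introduction

KNN (Cover & Hart, 1967) is easy to analyze because each neighbor contributes one bounded label of its own. DNNR (Nader et al., 2022) adds a slope correction to each label. This cancels the first-order bias, but the corrected labels share their noise and can be arbitrarily large.

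Theorem 1 of Nader et al. carries the KNN guarantee over to DNNR, with a larger neighborhood and the same conditions on the sample. Its proof takes five lemmas and treats the corrected labels as independent and bounded. They are neither, and the statement is false. **We therefore prove a corrected theorem, with the same conclusions and constants but with additional hypotheses.**

Our contributions are:

- A short proof of the corrected theorem (Theorem 1). It needs no multi-index expansions, separate gradient lemma or resampling model.
- A bound for DNNR as it is actually run, with shared labels (Theorem 2).
- Two one-dimensional counterexamples, one to each conclusion of the printed theorem (Propositions 1 and 2).

## 2. Related Work

**KNN.** The proof of Nader et al. adapts Theorem 3.3.1 of Chen & Shah (2018), which builds on Chaudhuri & Dasgupta (2014). We keep their two ideas: a binomial bound locates the neighbors, and the neighbors are independent given the ball that contains them. Theorem 2 conditions on the features and applies Hoeffding's inequality to a weighted sum, as Anava & Levy (2016) do for weighted KNN. We know of no other proof or correction of the DNNR theorem.

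**Gradient Approximation.** Nader et al. extend a least-squares gradient bound of Turner et al. (2010) to any dimension. Their bound covers all orders, but their theorem uses only the first. First-order bounds of this kind are standard in derivative-free optimization (Conn et al., 2009). Our Lemma 1 is a variant, proved by the classical device of subtracting a polynomial that the method reproduces. Ausset et al. (2021) analyze nearest neighbor gradient estimates under noise.

**Degenerate Designs.** Seifert & Gasser (1996) showed that local polynomial fits can have unbounded variance under random design. The same mechanism drives Proposition 2. Proposition 1 uses Le Cam's two-point method (see Tsybakov, 2009), which Gaïffas (2004) applied to degenerate designs.

## 3. Method

**Notation.** The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. in $\mathbb R^d\times[y_{\min},y_{\max}]$. Put $R=y_{\max}-y_{\min}>0$ and $\eta(z)=\mathbb E[Y\mid X=z]$. Fix a query $x\in\operatorname{supp}(\mathbb P_X)$, and let $B_r$ be the closed Euclidean ball of radius $r$ around it. Like the original proof, we treat first-order DNNR without feature scaling and assume that distance ties have probability zero.

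**DNNR.** A *stencil* at a point $a$ is a list of points $v_1,\dots,v_{k'}\ne a$. Let $h_i=\|v_i-a\|$, and let $A$ be the matrix with rows $\nu_i=(v_i-a)/h_i$. As in the original, $A$ is assumed to have rank $d$. With $\sigma_1$ its smallest singular value, the stencil's radius and conditioning are

$$s=\max_i h_i,\qquad \kappa=\sqrt{k'}/\sigma_1 .$$

For a function $f$, the least-squares slope and the extrapolation to $x$ are

$$\gamma(f)=A^\dagger\left(\frac{f(v_i)-f(a)}{h_i}\right)_{i\le k'},\qquad Tf=f(a)+\gamma(f)\cdot(x-a),$$

where $A^\dagger=(A^\top A)^{-1}A^\top$ has norm $1/\sigma_1$.

DNNR takes the $k'$ other training points nearest to $X_m$ as the stencil at $X_m$. It computes a slope $\hat\gamma_m$ by the formula above, with labels in place of the values of $f$. If $M$ indexes the $k$ nearest neighbors of $x$, the prediction is

$$\hat\eta(x)=\frac1k\sum_{m\in M}\hat Y_m,\qquad \hat Y_m=Y_m+\hat\gamma_m\cdot(x-X_m).\tag{1}$$

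All our results hold whether or not this average is then clipped to $[y_{\min},y_{\max}]$.

## 4. Theoretical Analysis

Fix $\varepsilon>0$ and $\delta\in(0,1)$. Call $h^*>0$ a *valid threshold* if $\mathbb P(|\hat\eta(x)-\eta(x)|>\varepsilon)\le\delta$ whenever $0<h<h^*$ and

$$n\ge\frac{8}{\mathbb P_X(B_h)}\log\frac2\delta,\qquad \frac{2R^2}{\varepsilon^2}\log\frac4\delta\le k\le\frac12\,n\,\mathbb P_X(B_h).\tag{2}$$

The printed theorem makes two claims. First, the Besicovitch condition implies that a valid threshold exists. Second, under a Lipschitz condition with constant $\vartheta$, one may take

$$h^*=\sqrt{\frac{\varepsilon}{\vartheta(1+\tau)}},\tag{3}$$

where $\tau$ is the mean of $(\sum_i\|\nu_i\|_1^2)^{1/2}/\sigma_1$ given $X\in B_h$. Section 5 refutes both claims.

Our positive results rest on one deterministic estimate, proved in Appendix A.2.

**Lemma 1.** *Let $\nabla f$ be $\vartheta$-Lipschitz on a convex set containing $x$, $a$ and the stencil. With $r=\|x-a\|$,*

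$$|Tf-f(x)|\le\tfrac12\vartheta\,r\,(r+\kappa s).$$

The next four assumptions describe the setting in which the published proof operates. In it, each training point $X_i$ carries a stencil $V_i$ and a slope $\hat\gamma_i$, and the prediction is (1).

**Assumption Independence.** The records $(X_i,Y_i,V_i,\hat\gamma_i)$ are i.i.d., and $\mathbb E[\hat\gamma\mid X,V]=\gamma(\eta)$.

**Assumption Range.** The interval $[y_{\min},y_{\max}]$ also contains each $\hat Y_i$.

**Assumption Besicovitch.** As $r\downarrow0$,
$$\mathbb E[Y\mid X\in B_r]\to\eta(x)\qquad\text{and}\qquad\mathbb E[\hat\gamma\cdot(x-X)\mid X\in B_r]\to0 .$$
The second limit is automatic for bounded slopes.

**Assumption Lipschitz.** The gradient $\nabla\eta$ is $\vartheta$-Lipschitz on a convex set containing the support and the stencils. With $h^*$ given by (3), the stencils at points of $B_{h^*}$ have radius at most $h^*$, and $\mathbb E[\kappa\mid X\in B_r]\le\tau$ for all $0<r<h^*$.

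In Appendix A.3 we prove:

**Theorem 1 (DNNR pointwise error, corrected).** *Assume Independence and Range.*

*(a) Under Assumption Besicovitch, a valid threshold exists.*

*(b) Under Assumption Lipschitz, the threshold (3) is valid.*

The hypotheses match the published proof as follows:

- Its Hoeffding step takes the $\hat Y_m$ to be i.i.d. and to lie in $[y_{\min},y_{\max}]$. It suggests clipping to ensure the latter, but computes the bias without clipping.
- It bounds the slope error by a lemma about exact function values, so it takes $\hat\gamma=\gamma(\eta)$. We need this only in conditional mean.
- For the first claim, it uses the Besicovitch limit at $x$ itself and omits the slope correction.
- For the second claim, it bounds the Taylor remainder by $\vartheta h^2/2$, which uses a Lipschitz gradient. It also uses one radius for both the stencil and the neighborhood of $x$.
- Its $\tau$ depends on the radius, so we take a bound over the radii below $h^*$. Since $\|\nu_i\|_1\ge1$, our $\kappa$ is at most the quantity averaged there.

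Independence holds, for example, when each training point has its own independently drawn stencil of exact evaluations. It generally fails when stencils reuse the training labels.

For that case, observe that (1) equals $\sum_{i=1}^n w_iY_i$, with weights that depend only on the features. Write $r_m=\|X_m-x\|$, and let $s_m$ and $\kappa_m$ belong to the stencil at $X_m$. In Appendix A.4 we prove:

**Theorem 2 (shared labels).** *Consider DNNR as defined in Section 3, and let $\nabla\eta$ be $\vartheta$-Lipschitz on a convex set containing the support.*

*(a) Given the features, with probability at least $1-\delta$,*

$$|\hat\eta(x)-\eta(x)|\le\frac{\vartheta}{2k}\sum_{m\in M}r_m(r_m+\kappa_ms_m)+R\,\|w\|_2\sqrt{\tfrac12\log\tfrac2\delta}.\tag{4}$$

*(b) Suppose $Y=\eta(X)$. Choose any $\tau\ge0$ and any $h$ below the threshold (3). If $n$ satisfies the first condition in (2) and $k,k'\le\frac12n\mathbb P_X(B_h)$, then*

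$$\mathbb P\big(|\hat\eta(x)-\eta(x)|>\varepsilon\big)\le\frac\delta2+\mathbb P\Big(\frac1k\sum_{m\in M}\kappa_m>\tau\Big).$$

KNN has $\|w\|_2=k^{-1/2}$, which accounts for the lower bound on $k$ in (2). For DNNR, $\|w\|_2$ can be far larger.

## 5. Counterexamples

### 5.1. Setup

Let $d=1$, $x=0$ and $[y_{\min},y_{\max}]=[0,1]$. Every $\nu_i$ is $\pm1$, so $\sigma_1=\sqrt{k'}$. Hence $\kappa$ and the printed $\tau$ both equal $1$.

In both examples, $X$ has a density, and $\eta$ is affine with slope at most $1$ in absolute value. Thus the Besicovitch condition holds throughout the support, and $\vartheta=1$ is a Lipschitz constant for both $\eta$ and $\eta'$. All printed hypotheses are satisfied.

### 5.2. The explicit threshold

**Proposition 1.** *Let $\varepsilon=1/50$ and $\delta=1/4$. There are two distributions as above such that, for any estimator computed from the training pairs, the threshold (3) is invalid for at least one of them.*

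*Proof.* Formula (3) gives $h^*=1/10$. Take $h=1/20$, $k=14000$ and $n=2k$. Let $X=hU^{1/n}$, with $U$ uniform on $[0,1]$. The support is $[0,h]$, so $\mathbb P_X(B_h)=1$. Since $5000\log16<14000$, conditions (2) hold.

With an independent uniform variable $W$, define

$$\eta_\pm(z)=\tfrac12\pm(h-z),\qquad Y^\pm=\mathbf 1\{W\le\eta_\pm(X)\}.$$

Then $\mathbb P(Y^+\ne Y^-)=2\,\mathbb E[h-X]=2h/(n+1)$. The two training sets therefore coincide with probability greater than $1-2h=0.9$.

When they coincide, the estimator returns the same number for both. This number cannot be within $\varepsilon$ of both targets, because $\eta_+(0)-\eta_-(0)=0.1>2\varepsilon$. So one of the two failure probabilities exceeds $0.45>\delta$. $\square$

In particular, no choice of $k'$, clipping rule or feature scaling rescues the printed theorem.

### 5.3. Existence of a threshold

**Proposition 2.** *Let $\varepsilon=1/4$ and $\delta=1/5$. There is a distribution with $\eta\equiv1/2$ for which DNNR has no valid threshold, however $k'$ is chosen as a function of $n$ and $k$.*

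*Proof.* For each $j\ge1$, spread mass $2^{-j}$ uniformly on $I_j=[2^{-j},\,2^{-j}+8^{-j}]$. Let $Y$ be a fair coin independent of $X$. Take $k=300$ and $n=200\cdot2^j$ with $j\ge16$. For any fixed $h>0$, conditions (2) hold once $j$ is large.

Number the features in increasing order. The number of points to the left of $I_j$ is binomial with mean $200$. The number to the left of or inside $I_j$ is binomial with mean $400$. By Chebyshev's inequality, $X_{k-1},X_k,X_{k+1}$ all lie in $I_j$ with probability at least

$$1-200/99^2-400/100^2>0.9 .$$

Given these two counts, the spacings inside $I_j$ are exchangeable. So with probability at least $0.45$, both $X_k$ and $X_{k+1}$ lie in $I_j$ and $X_{k+1}$ is the nearest neighbor of $X_k$. Fix such features.

In one dimension, $\hat\gamma_m$ is the average of the difference quotients over the stencil. The weight of $Y_{k+1}$ in (1) is therefore

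$$w_{k+1}=-\frac1{kk'}\sum_m\frac{X_m}{X_{k+1}-X_m},$$

summed over those $m\le k$ whose stencil contains $X_{k+1}$. All summands are positive, and $m=k$ occurs. Since $k'<n$,

$$|w_{k+1}|\ge\frac{2^{-j}}{kn\,8^{-j}}=\frac{2^j}{60000}>1 .$$

Whatever the other labels are, one of the two values of $Y_{k+1}$ puts (1) outside $[0,1]$. The error is then at least $1/2$, even after clipping. Hence the failure probability is at least $0.45/2>\delta$. $\square$

## 6. Conclusion, Limitations, and Future Work

**Conclusion.** Once its tacit premises are stated, the DNNR bound follows from two facts: the extrapolation is exact on affine functions, and the neighbors are independent given their ball. Without additional premises, both of its claims are false.

**Limitations.** Theorem 1 does not cover stencils that reuse the training labels. Theorem 2 does, but its bound depends on the realized features. We have not reproved the higher-order gradient lemma of Nader et al., which the theorem does not need.

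**Future Work.** Conditions on the design and on $k'$ that control $\|w\|_2$ and the $\kappa_m$ would turn (4) into a sample-size guarantee for noisy labels.

## A. Approximation Bounds

### A.1. General Properties

**Hoeffding's Inequality** (Hoeffding, 1963). If $Z_1,\dots,Z_l$ are independent and $Z_i$ lies in an interval of length $c_i$, then for $t>0$,

$$\mathbb P\Big(\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>t\Big)\le2\exp\Big(-\frac{2t^2}{\sum_ic_i^2}\Big).$$

**Points in a Ball.** Let $N$ count the training points in $B_h$, and put $p=\mathbb P_X(B_h)$. Markov's inequality and the first condition in (2) give

$$\mathbb P(N\le np/2)\le2^{np/2}\,\mathbb E\,2^{-N}=2^{np/2}(1-p/2)^n\le(2/e)^{np/2}\le e^{-np/8}\le\delta/2.\tag{5}$$

### A.2. Gradient Approximation

*Proof of Lemma 1.* The map $T$ is linear. Since $A^\dagger A=I$, it satisfies $T\ell=\ell(x)$ for every affine $\ell$. Subtracting the tangent plane at $a$, we may therefore assume $f(a)=0$ and $\nabla f(a)=0$.

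Integrating the gradient along a segment now gives $|f(z)|\le\frac12\vartheta\|z-a\|^2$. So $|f(x)|\le\frac12\vartheta r^2$, and each of the $k'$ difference quotients has absolute value at most $\frac12\vartheta s$. Hence $\|\gamma(f)\|\le\frac12\vartheta\kappa s$ and $|Tf|\le\frac12\vartheta\kappa sr$. Add the bounds on $|Tf|$ and $|f(x)|$. $\square$

### A.3. DNNR pointwise error

*Proof of Theorem 1.*

**Part ① (bias).** We first show that

$$\big|\mathbb E[\hat Y\mid X\in B_r]-\eta(x)\big|\le\varepsilon/2\qquad\text{for all }0<r<h^*.\tag{6}$$

In case (a), the left side tends to $0$ as $r\downarrow0$, so some $h^*>0$ satisfies (6).

In case (b), the identities $\mathbb E[Y\mid X]=\eta(X)$ and $\mathbb E[\hat\gamma\mid X,V]=\gamma(\eta)$ allow us to replace $\hat Y$ by $T\eta$ inside the expectation. By Lemma 1, the left side is at most $\frac12\vartheta(h^*)^2(1+\tau)=\varepsilon/2$.

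**Part ② (concentration).** Let $h<h^*$ satisfy (2). For each set $S$ of $k$ indices, define

$$D_S=\min_{i\notin S}\|X_i-x\|,\qquad E_S=\big\{\|X_i-x\|<D_S\le h\text{ for all }i\in S\big\}.$$

On $E_S$ we have $M=S$, so these events are disjoint. As there are no ties, one of them occurs whenever $N>k$.

Fix the records outside $S$, with $D_S\le h$. The event $E_S$ restricts each remaining record separately to the same ball. Given $E_S$, these $k$ records are therefore i.i.d., with the law of one record conditioned on $X\in B_{D_S}$.

Their values $\hat Y_i$ lie in an interval of length $R$. By (6), their common mean is within $\varepsilon/2$ of $\eta(x)$. Apply Hoeffding's inequality with $t=k\varepsilon/2$ and integrate over the records outside $S$:

$$\mathbb P\big(|\hat\eta(x)-\eta(x)|>\varepsilon,\ E_S\big)\le2e^{-k\varepsilon^2/(2R^2)}\,\mathbb P(E_S)\le\tfrac\delta2\,\mathbb P(E_S).$$

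Summing over $S$ gives at most $\delta/2$. The remaining event $N\le k$ has probability at most $\delta/2$ by (5). $\square$

### A.4. Shared labels

*Proof of Theorem 2.* Since $\eta$ is continuous and $x$ is in the support, $\eta(x)\in[y_{\min},y_{\max}]$. Clipping therefore cannot increase the error. Let $T_m$ be the extrapolation from $X_m$. By linearity in the labels,

$$\hat\eta(x)-\eta(x)=\frac1k\sum_{m\in M}\big(T_m\eta-\eta(x)\big)+\sum_{i=1}^nw_i\big(Y_i-\eta(X_i)\big).$$

(a) Lemma 1 bounds the first sum. Given the features, the terms of the second sum are independent and centered, and lie in intervals of lengths $|w_i|R$. Hoeffding's inequality gives (4).

(b) The second sum vanishes. By (5), with probability at least $1-\delta/2$ the ball $B_h$ contains more than $\max(k,k')$ points. Then $r_m\le h$ and $s_m\le2h$ for all $m\in M$. If also $\frac1k\sum_{m\in M}\kappa_m\le\tau$, Lemma 1 bounds the error by $\vartheta h^2(\frac12+\tau)\le\varepsilon$. $\square$
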